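# Filtering in Hidden Markov Models With Set-Valued Parameters by One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

An imprecise hidden Markov model replaces each local distribution of a hidden Markov model by a set of distributions. Mauá, Antonucci and de Campos showed that, under strong independence, tight filtering bounds in such a model can be computed in polynomial time. We give a short proof for finite models whose local sets are rational polytopes, assuming that the observations have positive upper probability. Written in terms of probability masses, the ordinary forward recursion is a system of linear constraints whose solutions give exactly the posterior distributions. Filtering is therefore one linear program, and the proof needs no exchange of minima and sums, no binary search and no precision estimate. We also verify the likelihood, filtering and joint maximin algorithms of those authors by chaining one-step inequalities. Their filtering algorithm needs two small amendments, one to return an exact value and one to handle observations of zero lower probability.

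*Keywords:* hidden Markov models, imprecise probability, credal networks, filtering, linear programming.

## 1. Introduction

A hidden Markov model (HMM) explains a sequence of observations by an unobserved Markov chain [2]. When its parameters cannot be assessed sharply, each local distribution may be allowed to range over a convex set, called a credal set. The result is an *imprecise hidden Markov model* (iHMM), and inference means finding the extreme values of a probability over all admissible parameters.

Mauá, Antonucci and de Campos [1] give polynomial-time algorithms for three such inferences under strong independence: the data likelihood, filtering, and the joint maximin state sequence. We take the filtering result [1, Theorem 2] as the main theorem. It is the hardest of the three, because a posterior probability is a ratio of two multilinear polynomials in the parameters. The proof in [1] has four stages. The ratio is replaced by a threshold problem. That problem is solved by an induction which moves minima across sums. The threshold is located by binary search. Finally, a bound on the precision of the answer, which is only asserted, shows that the search can stop.

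This paper replaces all four stages by a change of variables. We use the masses carried by the forward recursion as unknowns, leave the initial mass free, and require the final mass to be one. All constraints become linear, and the final masses are the posterior probabilities. The proof (Theorem 2) takes a few lines. It covers the three input formats of [1], with rational data, and assumes only that some admissible HMM gives the observations positive probability. Its one external tool is the polynomial-time solvability of linear programs, which [1] also uses.

The theorems of [1] are stated for particular algorithms, so we verify those algorithms as well, with their running times (Theorems 1, 3 and 4). None of this is needed for Theorem 2. The binary search of [1], read literally, is only approximate, and it can fail when the observations have zero lower probability. Section 6.1 gives examples and repairs both points.

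We first discuss earlier work (Section 2) and fix notation for HMMs (Section 3) and iHMMs (Section 4). We then treat the likelihood (Section 5), filtering (Section 6) and state sequences (Section 7). Section 8 concludes.

## 2. Related Work

De Cooman et al. [3] gave an efficient algorithm for credal trees under epistemic irrelevance. Mauá et al. [4] proved, by backward induction, that epistemic irrelevance and strong independence agree on queries about the last state of an HMM. Together these results give an earlier route to the filtering theorem. Krak et al. [5] treat continuous-time chains with precise emissions, and their threshold test allows observations of zero lower probability. Like [1], these works solve a threshold equation around a recursion. Antonucci et al. [6] apply linear programming to general credal networks by fixing all local models but those of one variable, which gives approximate answers.

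A second route passes through Markov decision processes (MDPs). Baier et al. [7] reduce conditional reachability to ordinary reachability by restarting the process whenever the evidence fails. Junges et al. [8] apply this reduction to filtering, after showing that the set of posteriors can have exponentially many vertices. Skurka et al. [9] treat interval HMMs with precise emissions by unrolling the model, converting it to an MDP and invoking [7]. Češka et al. [10] replace the restarts by bisection, with a search over rationals for exactness and a preprocessing step for policies under which the evidence is impossible.

The restart route is the closest to ours, since reachability in the resulting MDP can be solved by linear programming. Indeed, our free initial mass can be read as the expected number of attempts. We obtain the program directly from the forward recursion, with no auxiliary process and no theory of policies or of cyclic MDPs.

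The ingredients are classical. Probability masses serve as variables in the linear programs of Manne [11] and Derman [12]; see [13] for several reachability objectives at once. Fixing the denominator of a ratio at one is the transformation of Charnes and Cooper [14]. Our contribution is the direct proof that these two ideas give for iHMMs. In verifying the algorithms of [1] we use the comparison argument of robust dynamic programming [15, 16], the separation of fractions familiar from minimum-ratio problems [17], and the Viterbi recursion [18].

## 3. Hidden Markov Models

The state variables $Q_1,\dots,Q_T$ take values in $\{1,\dots,N\}$, and the manifest variables $O_1,\dots,O_T$ take values in $\{1,\dots,M\}$. We add a variable $Q_0$ with the single value $q_0=0$, so that the initial distribution is just the first transition. At time $t$, the index $i$ ranges over the values of $Q_{t-1}$ and $j$ over those of $Q_t$.

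**Definition 1.** *An HMM $\lambda$ consists of transition distributions $a_t^i$ on the states and emission distributions $b_t^j$ on the symbols, for $t=1,\dots,T$. Its joint distribution is*

$$p_\lambda(q_{1:T},o_{1:T})=\prod_{t=1}^T a_t^{q_{t-1}}(q_t)\,b_t^{q_t}(o_t).\tag{1}$$

Fix an observation sequence $o=o_{1:T}$. The forward variables $\alpha_t(j)=p_\lambda(Q_t=j,o_{1:t})$, viewed as row vectors, satisfy

$$\alpha_0=1,\qquad \alpha_t=\alpha_{t-1}W_t,\qquad\text{where } W_t(i,j)=a_t^i(j)\,b_t^j(o_t).\tag{2}$$

We write $|x|$ for the sum of the entries of a vector $x$. Thus $p_\lambda(o)=|\alpha_T|$. When this number is positive, the posterior distribution of $Q_T$ is $\alpha_T/|\alpha_T|$.

## 4. Imprecise Hidden Markov Models

As in [1], a local credal set is a nonempty polytope of distributions. It is given by probability intervals, by linear inequalities, or as the convex hull of a finite list. All input numbers are rational.

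**Definition 2.** *An iHMM $\Lambda$ consists of transition credal sets $A_t^i$ and emission credal sets $B_t^j$. We write $\lambda\in\Lambda$ if $a_t^i\in A_t^i$ and $b_t^j\in B_t^j$ for all $t,i,j$. Under strong independence, the joint credal set is the convex hull of $\{p_\lambda:\lambda\in\Lambda\}$.*

Each local distribution is chosen separately, even if the sets at different times coincide. Lower and upper probabilities $\underline p$ and $\overline p$ are extreme values over the joint credal set. Conditioning on $o$ discards the distributions that give $o$ probability zero. It therefore requires $\overline p(o)>0$, which is also assumed in [1, footnote 3].

Conditioning a mixture gives a mixture of the conditioned components that survive. Hence the convex hull affects none of the bounds, and for a state $q$,

$$\underline p(q\mid o)=\inf\{\,p_\lambda(Q_T=q\mid o):\lambda\in\Lambda,\ p_\lambda(o)>0\,\}.\tag{3}$$

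We use two textbook facts [19, Chapters 10, 13 and 14]. Theorem 2 needs only the first.

**F1** A linear program with rational data can be solved exactly, or found to be infeasible, in polynomial time.

**F2** If its feasible set is a nonempty polytope, an optimal vertex can be found in polynomial time. The bit size of every vertex is bounded by a fixed polynomial in the size of the constraints.

For a credal set given by a list, "vertex" will mean a listed distribution. A *vertex HMM* is one whose local distributions are all vertices.

## 5. Data Likelihood

The first task is to compute $\underline p(o)$. We state the backward pass of [1] for an arbitrary rational column vector $f$ of length $N$, and record the minimizers it selects.

1. **Initialization:** Set $\gamma_{T+1}=f$.
2. **Propagation:** For $t=T,\dots,1$ and all $j,i$, compute
$$v_t(j)=\min_{b\in B_t^j}b(o_t)\,\gamma_{t+1}(j),\qquad \gamma_t(i)=\min_{a\in A_t^i}\sum_j a(j)\,v_t(j),$$
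choosing a minimizing vertex each time.
3. **Termination:** Output the number $\gamma_1$ and the HMM $\lambda^*$ formed by the chosen vertices.

Since $a(j)\ge0$, the two minimizations together evaluate the joint minimum in Equations (4) and (21) of [1].

**Theorem 1.** *The backward pass outputs $\gamma_1=\min_{\lambda\in\Lambda}\alpha_Tf$, and $\lambda^*$ attains this minimum. It runs in time polynomial in the size of the input, including $f$. In particular, $f=\mathbf 1$ gives $\underline p(o)$ and $f=-\mathbf 1$ gives $-\overline p(o)$.*

*Proof.* Every $\lambda\in\Lambda$ satisfies $(W_t\gamma_{t+1})(i)\ge\sum_j a_t^i(j)v_t(j)\ge\gamma_t(i)$, with equalities for $\lambda^*$. Multiplying by $\alpha_{t-1}(i)\ge0$ and summing over $i$ gives

$$\gamma_1=\alpha_0\gamma_1\le\alpha_1\gamma_2\le\dots\le\alpha_T\gamma_{T+1}=\alpha_Tf,$$

again with equalities for $\lambda^*$. This proves correctness.

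The pass solves $O(TN)$ local linear problems, so it remains to bound the size of the numbers. For a vertex HMM, let $D$ be the product of the denominators of all its parameters. By F2, $D\le2^L$, where $L$ is a fixed integer-valued polynomial in the input size. No parameter occurs twice in a product along a state path, so

$$\text{the entries of }W_t\cdots W_T\text{ are multiples of }1/D\text{ in }[0,1].\tag{4}$$

The pass computes the vectors $\gamma_t=W_t\cdots W_Tf$ of the vertex HMM $\lambda^*$, and these therefore have polynomial size. ∎

For interval-valued sets, each transition step is a fractional knapsack problem, solvable with $O(N)$ arithmetic operations [20, Section 17.1]. Once the extreme values of each $b_t^j(o_t)$ are tabulated, a pass takes $O(TN^2)$ operations, as in [1].

## 6. Filtering

We now compute (3), without using Section 5.

For a local credal set $K$, write $x\in sK$ to mean that $s\ge0$ and $x=sp$ for some $p\in K$. This condition is linear in $x$ and $s$ jointly. If $K$ is given by inequalities $Fp\le c$, which includes the case of intervals, it reads

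$$x\ge0,\qquad |x|=s,\qquad Fx\le sc.$$

If $K$ is given by a list $p_1,\dots,p_m$, it reads, with auxiliary variables $w$,

$$w\ge0,\qquad |w|=s,\qquad x=\sum_\ell w_\ell\,p_\ell.$$

To check either description for $s>0$, divide by $s$. For $s=0$, each says that $x=0$.

The filtering algorithm writes down the following linear program.

1. **Initialization:** Introduce one variable $z_0=z_0(0)\ge0$, the initial mass.
2. **Propagation:** For $t=1,\dots,T$ and all $i,j$, introduce vectors of variables $x_t^i$, $y_t^j$ and $z_t$, subject to
$$x_t^i\in z_{t-1}(i)\,A_t^i,\qquad y_t^j\in\Big(\sum_i x_t^i(j)\Big)B_t^j,\qquad z_t(j)=y_t^j(o_t).\tag{5}$$
3. **Termination:** Add the constraint $|z_T|=1$ and minimize $z_T(q)$.

In words, the mass at each state is split among the next states and then among the symbols. Only the share of the observed symbol is kept.

**Theorem 2.** *The feasible values of $z_T$ are exactly the posteriors $p_\lambda(Q_T\mid o)$ with $\lambda\in\Lambda$ and $p_\lambda(o)>0$. Hence, if $\overline p(o)>0$, the program yields $\underline p(q\mid o)$ exactly, in time polynomial in the input size. Maximizing yields $\overline p(q\mid o)$.*

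*Proof.* The first two constraints in (5) say that

$$x_t^i=z_{t-1}(i)\,a_t^i\qquad\text{and}\qquad y_t^j=\Big(\sum_i x_t^i(j)\Big)b_t^j$$

for some $a_t^i\in A_t^i$ and $b_t^j\in B_t^j$. Each local set occurs in exactly one constraint, so these choices form an HMM $\lambda\in\Lambda$. Conversely, any $\lambda\in\Lambda$ and any $z_0\ge0$ define a solution of (5) in this way.

The third constraint now reads $z_t=z_{t-1}W_t$, so $z_T=z_0\alpha_T$ by (2). Thus $|z_T|=1$ means $z_0\,p_\lambda(o)=1$. A suitable $z_0$ exists exactly when $p_\lambda(o)>0$, and then $z_T=\alpha_T/p_\lambda(o)$ is the posterior.

By (3), the optimal value is $\underline p(q\mid o)$. The program contains one copy of the description of each local set, and its other coefficients are $0$ or $\pm1$. It has polynomial size, so F1 applies. ∎

Some appeal to linear programming is unavoidable. Already for $T=1$ and uninformative emissions, the theorem asks for the minimum of a coordinate over an arbitrary rational polytope of distributions.

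### 6.1. Binary Search

We next verify the filtering algorithm of [1], with precision $0<\epsilon\le1$. Let $\mathbf 1_q$ be the indicator vector of $q$. Our two amendments are in square brackets.

1. **Initialization:** Set $k_l=0$ and $k_u=1$ [and $r=1$].
2. **Binary search:** While $k_u-k_l\ge\epsilon$, set $k=(k_l+k_u)/2$ and run the backward pass with $f=\mathbf 1_q-k\mathbf 1$.
   - If $\gamma_1>0$ [or $p_{\lambda^*}(o)=0$], set $k_l=k$.
   - Otherwise set $k_u=k$ [and $r=p_{\lambda^*}(q\mid o)$].
3. **Termination:** Output $(k_l+k_u)/2$ [and $r$].

The variable $r$ is needed for exactness, because the midpoint is always dyadic while the answer may be $1/3$.

The extra test has no effect when $\underline p(o)>0$, but it cannot be dropped in general. Take $T=1$, $N=M=2$, $A_1^0=\{(1,0)\}$, unrestricted emissions and $q=1$. Then $\underline p(q\mid o)=1$. However, $\gamma_1=0$ for every $k$, so the unamended search converges to $0$.

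**Theorem 3.** *Suppose that $\overline p(o)>0$. The search runs in time polynomial in the input size and $\log(1/\epsilon)$, and its final midpoint is within $\epsilon/2$ of $\underline p(q\mid o)$. For $\epsilon=4^{-L}$, with $L$ as in the proof of Theorem 1, it outputs $r=\underline p(q\mid o)$ in polynomial time.*

*Proof.* By Theorem 1, $\gamma_1=\min_\lambda\,[\,p_\lambda(q,o)-k\,p_\lambda(o)\,]$, and $\lambda^*$ attains the minimum. In the first branch $\gamma_1\ge0$, so every posterior probability of $q$ is at least $k$. In the second branch $p_{\lambda^*}(q\mid o)\le k$. The search therefore maintains

$$k_l\le\underline p(q\mid o)\le r\le k_u.$$

It makes $1+\lfloor\log_2(1/\epsilon)\rfloor$ passes, and $k$ gains one bit in each. This proves the first claim.

Since (1) is affine in each local distribution, every $p_\lambda$ is a mixture of distributions of vertex HMMs. Hence (3) is attained at a vertex HMM. By (4), both $\underline p(q\mid o)$ and $r$ are then fractions with denominators at most $2^L$. Two such fractions that differ by less than $4^{-L}$ are equal. ∎

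### 6.2. Prediction and Decisions

To predict a future state, extend the program up to the time of that state and normalize there. At each unobserved step, omit $y_t^j$ and set $z_t(j)=\sum_i x_t^i(j)$. This removes the emission factor from $W_t$, and the proof of Theorem 2 is otherwise unchanged.

The feasible values of $z_T$ form a convex set, so they make up the whole posterior credal set of $Q_T$. A state $q$ is *E-admissible* if it is a most probable state under some member of this set. When $\overline p(o)>0$, this can be decided in polynomial time: add the constraints $z_T(q)\ge z_T(j)$ for all $j$ and test feasibility.

## 7. Most Likely State Sequence

A *joint maximin sequence* maximizes $\underline p(q_{1:T},o)$ over $q_{1:T}$. Put

$$w_t(i,j)=\Big(\min_{a\in A_t^i}a(j)\Big)\Big(\min_{b\in B_t^j}b(o_t)\Big).$$

All factors in the algorithm of [1] are nonnegative, so it takes the following form.

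1. **Initialization:** Set $\delta_{T+1}=\mathbf 1$.
2. **Propagation:** For $t=T,\dots,1$, compute $\delta_t(i)=\max_j w_t(i,j)\,\delta_{t+1}(j)$ and a maximizer $\phi_t(i)$.
3. **Termination:** Output the sequence $q_t=\phi_t(q_{t-1})$, $t=1,\dots,T$.

**Theorem 4.** *The algorithm outputs a joint maximin sequence in polynomial time. Once the local bounds are known, it uses $O(TN^2)$ arithmetic operations.*

*Proof.* For a fixed state sequence, the $2T$ factors in (1) are nonnegative and are chosen separately. Therefore $\underline p(q_{1:T},o)=\prod_t w_t(q_{t-1},q_t)$. Chaining the inequalities

$$\delta_t(q_{t-1})\ge w_t(q_{t-1},q_t)\,\delta_{t+1}(q_t)$$

shows that this product is at most $\delta_1$, with equality for the output sequence. The local bounds are computed by F1. There are $O(TN)$ maxima of $N$ terms each, and every term is a product of at most $2T$ local bounds. ∎

Replacing the minima in $w_t$ by maxima gives a joint maximax sequence, with the same proof.

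## 8. Conclusion

For a finite iHMM with rational polyhedral local sets under strong independence, the forward recursion is linear in the masses it carries. When the observations have positive upper probability, normalizing the final mass turns exact filtering into one linear program. The same program describes the entire posterior credal set of the current state.

We do not claim that the program is faster in practice than repeated backward passes. The argument also relies on each local distribution being chosen separately and on the query concerning the last state. It does not address parameters tied across time, smoothing, or posterior maximin sequences, which also lie outside the theorems of [1].
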